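# An exactly solvable equilibrium model for capacitated transit networks with a common origin or destination: characterization and computation of the steady state

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies passenger equilibrium in transit networks of arbitrary topology, with congestion generated by explicit queues instead of postulated effective frequencies. Passengers appear as Poisson streams and share either their origin or their destination. Single places are offered on the line arcs by independent Poisson streams, boarding is first come, first served, and fully informed passengers reach each node of their route as early as possible. We prove that the equilibrium settles into a steady state if and only if the demand can be routed strictly within the capacities, and we determine this steady state exactly. Routes and waits are those of shortest paths under a random vector of waiting times, whose density is proportional to the exponential of the Lagrangian dual function of the capacitated minimum cost flow problem. The formula yields a potential for flows and travel times, shows that linear effective frequencies give upper bounds on the true waits, and leads to a randomized polynomial algorithm for the equilibrium flows with prescribed additive error.

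*Keywords:* Transit assignment; Queueing networks; Equilibrium; Steady state; Algorithms

## 1. Introduction

A transit assignment model must predict both the routes that passengers choose and the waits that these choices create. When capacity is scarce, the waits arise in a network of random queues whose inputs are themselves determined by route choice. Frequency-based models replace this system by formulas for mean waiting times. The aim of this paper is to solve the system itself, under assumptions that place no restriction on the graph.

The frequency-based approach began with the common-line problem of Chriqui and Robillard (1975), which Nguyen and Pallottino (1988) and Spiess and Florian (1989) carried over to networks. Gendreau (1984) brought in queueing theory, and Cominetti and Correa (2001) represented capacities by effective frequencies that vanish at saturation. Cepeda, Cominetti and Florian (2006) characterized the resulting equilibria by a gap function and computed them heuristically on large networks. They also observed that the wait at a stop can depend on the queues upstream, and hence on the flows of other lines. They left this dependence unanalyzed and took the frequency functions as data. The same is true of the later reformulation by Codina (2013). Route choice with information on coming vehicles was studied by Gentile et al. (2005).

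Queueing theory offers exact solutions in two neighbouring situations. The first is that of networks in which routing ignores the queues (Burke, 1956; Jackson, 1957), where travel times are known along paths that admit no overtaking (Reich, 1957; Walrand and Varaiya, 1980). The second is that of a single stage at which customers accept the first compatible server (Adan and Weiss, 2012; Gardner et al., 2016; Adan et al., 2018).

Selfish routing through explicit queues has been analyzed mainly with deterministic service. Koch and Skutella (2011) treated a fluid model, and Scarsini et al. (2018) and Cao et al. (2017) treated individual users. For a fluid with one origin, one destination and a constant inflow within capacity, Cominetti et al. (2022) proved that the delays converge to a dual solution of a minimum cost flow problem. Their proof uses the dual objective as a potential; see also Olver et al. (2021).

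We show that, with Poisson demand and Poisson places, the exponential of this same dual objective is the exact steady-state density of the waits. For a single origin–destination pair with demand $g$, the result has a particularly simple form: the density of the equilibrium travel time $s$ is the density in the empty network, multiplied by $e^{gs}$ and normalized. To our knowledge this is the first exact steady state for equilibrium routing through stochastic queues on a general graph. It differs from the Gibbs laws of logit assignment (see Qiao and Sun, 2026), since passengers here make no errors of perception. The proof rests on an exchange between earliest-arrival and latest-departure routes. The idea of exchanging event times and reversing time goes back to Reich's proof of Burke's theorem and to the exchange transformation of Adan et al. (2018).

The model is not a generalization of that of Cepeda et al. (2006). It requires a common origin or destination, full information, and single places that are independent from arc to arc, so there is no priority for passengers already on board. At a single stop we also cover attractive sets and larger vehicles.

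Section 2 presents the result for common lines. Section 3 states and proves the network theorem and derives its consequences. Section 4 gives the algorithm and an example. Existence and uniqueness of the equilibrium are proved in the appendix.

## 2. The common-line problem with explicit queues

Consider a stop served by finitely many lines. Vehicles of line $a$ arrive as a Poisson process of rate $\mu_a$. Their numbers of free places are geometric on $\{1,2,\dots\}$, with a mean $c\ge1$ common to all lines. Passengers of class $k$ arrive as a Poisson process of rate $g_k>0$. All these random elements are independent, and the stop is initially empty.

Places are allotted in order of arrival. A passenger of class $k$ takes the line minimizing $w_a+\theta_a^k$, where $w_a$ is the time until line $a$ has a place for her and $\theta_a^k\in[0,\infty]$ is a constant. Informed passengers correspond to taking $\theta^k_a$ equal to the riding time. An attractive set $s$, which requires no information, corresponds to $\theta_a^k=0$ on $s$ and $\theta_a^k=\infty$ elsewhere. We say that $k$ accepts $a$ if $\theta_a^k<\infty$, and we assume that every line is accepted by some class.

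**Theorem 2.1.** *Suppose the demands can be split among accepted lines so that each line $a$ receives less than $c\mu_a$. Let $W\ge0$ have density proportional to*
$$
\exp\Big(\frac1c\sum_k g_k\min_a\,(w_a+\theta^k_a)-\sum_a\mu_aw_a\Big).
$$
*Then the long-run joint distribution of the line and the wait of class $k$ is that of $(a,W_a)$, where $a$ minimizes $W_a+\theta_a^k$. If $v_a$ are the resulting line flows and $f_a=\mu_a-v_a/c$, then a class with attractive set $s$ has mean wait at most $1/\sum_{a\in s}f_a$.*

The proof is given in Section 3.4. For attractive sets and $c=1$ the system is the one solved by Gardner et al. (2016).

The function $f_a$ is the effective frequency used in the experiments of Cepeda et al. (2006), with exponent $\beta=1$ and no through passengers. Their waiting time formula, evaluated at the true flows, is therefore an upper bound.

The bound can be far from exact. Take $c=\mu_1=\mu_2=1$, a flow $1-\varepsilon$ with attractive set $\{1\}$, and a flow $1$ with attractive set $\{1,2\}$. The density is proportional to $\exp(\min\{w_1,w_2\}-\varepsilon w_1-w_2)$. Integration gives $v_2=1/(1+\varepsilon)$, which agrees with a split proportional to the effective frequencies. However,
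$$
\mathbb E W_1=\frac{2+\varepsilon}{\varepsilon(1+\varepsilon)},\qquad\text{whereas}\qquad \frac1{f_1}=\frac{1+\varepsilon}{\varepsilon^2}.
$$

## 3. The network equilibrium model

Let $G=(N,A)$ be a finite directed graph, in which cycles and parallel arcs are allowed. Arc $a$ has tail $i_a$, head $j_a$ and travel time $t_a>0$. There are $m\ge1$ *line arcs*, and the remaining arcs are *walk arcs*.

A walk arc can be entered at any time. On a line arc $a$, *places* leave $i_a$ at the points of a Poisson process on $\mathbb R$ of rate $\mu_a>0$. Each place takes the first passenger queueing for that arc, and is lost if the queue is empty. Thus $\mu_a$ is the capacity of the arc. The set $\omega$ of all places $(a,s)$, where $s$ is the departure time, is the *timetable*. To exclude ties, we assume that distinct paths of walk arcs with the same ends have different durations.

Passengers of the origin–destination pair $k=(o_k,d_k)$, with $o_k\ne d_k$, appear from time $0$ as a Poisson process of rate $g_k>0$. Put $g=\sum_k g_k$. All the Poisson processes are independent, and the network is initially empty. Let $O$ and $D$ be the sets of origins and destinations. Throughout the paper we assume one of the following:

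- **Case I:** there is one origin, and pairs are identified with their destinations.
- **Case II:** there is one destination, and pairs are identified with their origins.

We also assume, after deleting useless nodes, that every node can be reached from an origin and can reach a destination.

### 3.1. The notion of equilibrium

Each passenger chooses a simple path from her origin to her destination, knowing the timetable, the appearance times and the choices of the others. The queues then determine her time at each node. We use the uniformly fastest route equilibrium of Scarsini et al. (2018).

**Definition 3.1.** A choice of paths is an *equilibrium* if no passenger can reach any node of her path earlier by switching to another path.

A *journey* is a feasible sequence of walks, rides on places of the timetable, and waits, with other passengers ignored. For starting times $r\in\mathbb R^O$, let $L_j(\omega,r)$ be the earliest time at which $j$ is reached by a journey that starts at some $o\in O$ at time $r_o$. Let $W_a(\omega,r)$ be the time from $L_{i_a}$ to the next place on $a$, with $W_a=0$ on walk arcs. Call $a$ *tight* if $L_{j_a}=L_{i_a}+W_a+t_a$.

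An *itinerary* $\gamma$ is a simple path with arcs $a_1,\dots,a_\nu$ and nodes $j_0,\dots,j_\nu$, together with times $s_0,\dots,s_\nu$ such that
$$
s_l=s_{l-1}+w_l+t_{a_l},
$$
where $w_l>0$ on line arcs and $w_l=0$ on walk arcs. An itinerary can be realized by waiting before each ride or by waiting after it. The places needed for these two realizations are
$$
p(\gamma)=\{(a_l,\,s_{l-1}+w_l)\},\qquad q(\gamma)=\{(a_l,\,s_{l-1})\},
$$
where $a_l$ ranges over the line arcs of $\gamma$. We call $\gamma$ *earliest* for $(\omega,r)$ if $j_0\in O$, $s_0=r_{j_0}$, $p(\gamma)\subseteq\omega$, and $s_l=L_{j_l}(\omega,r)$ for all $l$.

Let $\Gamma$ be the countable additive group generated by the $t_a$. A family of events (departures of places or starting times) is *generic* if no two of them have a time difference in $\Gamma$. This holds almost surely for the Poisson processes, and almost surely for $(\omega,r)$ for almost every $r$.

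For generic $(\omega,r)$, each label $L_j$ is attained in exactly one way: either by a start at $j$, or through a unique tight arc. Indeed, tracing tight arcs backwards until a line arc or a start is met expresses $L_j$ as the time of an event plus an element of $\Gamma$. Two different ways would give either two events whose times differ by an element of $\Gamma$, or two walking paths with equal ends and durations. Hence exactly one earliest itinerary ends at each node.

The following procedure routes the passengers one at a time, starting from $\omega^1=\omega$.

> **(A)** For $n=1,2,\dots$
> - let $r^n_o$ be the appearance time of the first unrouted passenger at each $o\in O$;
> - let $d^n$ be that passenger's destination (Case I) or the common destination (Case II);
> - let $\gamma^n$ be the earliest itinerary for $(\omega^n,r^n)$ ending at $d^n$;
> - assign its path to the passenger who appears at its start, and call her passenger $n$;
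> - set $\omega^{n+1}=\omega^n\setminus p(\gamma^n)$.

The labels $L^n=L(\omega^n,r^n)$ are nondecreasing in $n$. Passengers are thus numbered by appearance in Case I and by arrival in Case II.

**Theorem 3.1.** *Almost surely there is exactly one equilibrium. In it, passenger $n$ follows $\gamma^n$ and uses the places $p(\gamma^n)$.*

The proof, given in the appendix, adapts the sequential arguments used for deterministic queues by Scarsini et al. (2018) and Cao et al. (2017).

### 3.2. Characterization of the steady state

Let $\mathscr V_0$ be the set of arc flows obtained by splitting each demand $g_k$ among paths from $o_k$ to $d_k$. The strict capacity condition is
$$
(\mathrm S)\qquad \text{there is } v^0\in\mathscr V_0 \text{ with } v^0_a<\mu_a \text{ on every line arc.}
$$

Extend $w\in\mathbb R^m_+$ by zero on walk arcs. Let $c_k(w)$ be the distance from $o_k$ to $d_k$ for the arc lengths $t+w$. For almost every $w$ the shortest path is unique: two shortest paths must then have the same line arcs, in the same order, and therefore also the same walks. Let $y(w)\in\mathscr V_0$ be the corresponding all-or-nothing flow, and define
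$$
\Lambda(w)=\sum_k g_kc_k(w)-\mu\cdot w=\min_{v\in\mathscr V_0}\,(t+w)\cdot v-\mu\cdot w .
$$
This concave function is the Lagrangian dual function of the linear program
$$
z^*=\min\{t\cdot v:\ v\in\mathscr V_0,\ v_a\le\mu_a\text{ on line arcs}\}.
$$
Under (S) we have $\max\Lambda=z^*$ and
$$
\Lambda(w)\le t\cdot v^0-\sum_a(\mu_a-v_a^0)w_a, \tag{1}
$$
where the sum is over line arcs. We may therefore define a probability distribution on $\mathbb R_+^m$ by
$$
\pi(dw)=\frac{e^{\Lambda(w)}\,dw}{\int e^{\Lambda}}. \tag{2}
$$

The *trip* $T^n$ of passenger $n$ consists of her pair, her path, and her waits on the arcs of that path. Define a random trip $T$ as follows. Draw $k$ with probability $g_k/g$, draw $W$ from $\pi$ independently, and take the shortest path of pair $k$ for $t+W$, with wait $W_a$ on each of its arcs.

**Theorem 3.2.** *Consider the model above, with a common origin or a common destination.*

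(a) *If* (S) *holds, then $T^n$ converges to $T$ in total variation. Moreover, for every measurable $\psi\ge0$,*
$$
\frac1n\sum_{h=1}^n\psi(T^h)\to\mathbb E\,\psi(T)\quad\text{almost surely.}
$$

(b) *If* (S) *fails, then under any routing the number of passengers in the network tends to infinity in probability.*

The proof uses three lemmas. The first is the familiar description of an empty network.

**Lemma 3.1.** *For one origin $o$ and a fixed $r$, the variables $W_a(\omega,r)$ on the line arcs are independent and exponential with rates $\mu_a$. The distance from $o$ to $j$ for $t+W$ is $L_j-r$, and earliest itineraries follow shortest paths with waits $W_a$.*

**Proof.** The labels satisfy Bellman's equations for the positive lengths $t+W$, which gives the second assertion.

Each $L_i$ is a stopping time. For fixed $w\ge0$, the set $\{(a,s):L_{i_a}<s\le L_{i_a}+w_a\}$ is therefore predictable. Let $N_s$ count its places up to time $s$. The compensator $C_s$ of this process is continuous and has the deterministic final value $\mu\cdot w$. The stochastic exponential $\mathbf 1\{N_s=0\}e^{C_s}$ is a bounded martingale, so $\mathbb P(W_a>w_a\text{ for all line arcs})=e^{-\mu\cdot w}$. $\square$

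We next introduce the backward counterparts of the labels. For *deadlines* $u\in\mathbb R^D$, let $B_j(\omega,u)$ be the latest time at which a journey can start from $j$ and reach some $d\in D$ by time $u_d$. Call $\gamma$ *latest* for $(\omega,u)$ if $j_\nu\in D$, $s_\nu=u_{j_\nu}$, $q(\gamma)\subseteq\omega$, and $s_l=B_{j_l}(\omega,u)$ for all $l$.

Reversing both the arcs and time turns a Poisson timetable into a Poisson timetable. It exchanges Cases I and II, earliest and latest itineraries, and $p$ and $q$, and it leaves the waits $w_l$ unchanged. In particular, for generic $(\omega,u)$ exactly one latest itinerary starts at each node.

The next lemma is the main step. It says that sliding the places of an itinerary from $p(\gamma)$ to $q(\gamma)$ turns earliest itineraries into latest ones and preserves measure.

**Lemma 3.2.** *Let $\varphi\ge0$ be measurable.*

(a) *In Case I, let $\gamma_d$ be the earliest itinerary for $(\omega,r)$ ending at $d$, and let $\gamma^*$ be the latest itinerary for $(\omega,u)$ starting at the origin. For each $d\in D$,*
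$$
\int_{\mathbb R} dr\;\mathbb E\!\int \varphi(\omega\setminus p(\gamma_d),\gamma_d,u)\,du_{-d}
=\int_{\mathbb R^D}du\;\mathbb E\big[\mathbf 1\{\gamma^*\text{ ends at }d\}\,\varphi(\omega\setminus q(\gamma^*),\gamma^*,u)\big].
$$
*On the left, $u_d=L_d(\omega,r)$ and every other $u_k$ ranges over $(-\infty,L_k(\omega,r)]$.*

(b) *In Case II, let $\gamma$ be the earliest itinerary for $(\omega,r)$ ending at the destination, and let $\gamma_o^*$ be the latest itinerary for $(\omega,u)$ starting at $o$. For each $o\in O$,*
$$
\int_{\mathbb R^O}dr\;\mathbb E\big[\mathbf 1\{\gamma\text{ starts at }o\}\,\varphi(\omega\setminus p(\gamma),\gamma,r)\big]
=\int_{\mathbb R}du\;\mathbb E\!\int\varphi(\omega\setminus q(\gamma_o^*),\gamma_o^*,r)\,dr_{-o}.
$$
*On the right, $r_o=B_o(\omega,u)$ and every other $r_k$ ranges over $[B_k(\omega,u),\infty)$.*

**Proof.** Part (b) is the reversal of part (a), so it suffices to prove (a). Fix an itinerary $\gamma$ from the origin to $d$, and deadlines $u$ with $u_d=s_\nu$. Put $x_l=(j_l,s_l)$ and
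$$
Y=\{x_0,\dots,x_\nu\}\cup\{(k,u_k):k\in D\}.
$$

Let $\xi$ be a Poisson timetable. A *shortcut* is a journey in $\xi$, possibly without arcs, that starts at some $j_h$ strictly after $s_h$ and ends at a node $j$ strictly before $s$, for some $(j,s)\in Y$.

Almost surely, a shortcut exists as soon as there is a journey satisfying one of these two inequalities strictly and the other weakly. If that journey uses no place, it can be shifted slightly in time. If it uses places, there is slack before the first and after the last, because almost surely no departure time of $\xi$ differs from a time in $Y$ by an element of $\Gamma$.

We claim that, almost surely, each of the following is equivalent to the absence of shortcuts:

- (F) $\gamma$ is earliest for $(\xi\cup p(\gamma),s_0)$, and $L_k(\xi\cup p(\gamma),s_0)\ge u_k$ for all $k\in D$;
- (B) $\gamma$ is latest for $(\xi\cup q(\gamma),u)$.

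Since $\gamma$ can be followed using $p(\gamma)$, statement (F) fails exactly when some journey from $x_0$ in $\xi\cup p(\gamma)$ reaches the node of a point of $Y$ before the time of that point. A shortcut, preceded by the initial part of $\gamma$, is such a journey. Conversely, take such a journey and keep its part after the last place of $p(\gamma)$ that it uses, or all of it if it uses none. This part starts at some $x_h$ and uses only $\xi$, so it yields a shortcut.

Since $\gamma$ can also be followed using $q(\gamma)$, statement (B) fails exactly when some journey in $\xi\cup q(\gamma)$ starts at a node $j_h$ after $s_h$ and meets a deadline. A shortcut, followed if necessary by the final part of $\gamma$, is such a journey. Conversely, take such a journey and keep its part before the first place of $q(\gamma)$ that it uses, or all of it if it uses none. This part uses only $\xi$ and reaches a point of $Y$ on time, so it yields a shortcut. The claim is proved.

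We now use the multivariate Mecke formula (Last and Penrose, 2017, Chapter 4). For distinct line arcs $b_1,\dots,b_e$ and measurable $H\ge0$, it states that
$$
\mathbb E\sum_z H(z,\omega\setminus z)=\mu_{b_1}\cdots\mu_{b_e}\int_{\mathbb R^e}\mathbb E\,H(z,\xi)\,dz,
$$
where the sum runs over the choices $z$ of one place of $\omega$ on each of these arcs.

By uniqueness of earliest and latest itineraries, each side of (a) can be written as a sum over simple paths to $d$ and over choices of places on their line arcs, with the indicator of (F) on the left and of (B) on the right. On the left, the itinerary is parametrized by $r=s_0$ and the times of $p(\gamma)$. On the right, it is parametrized by $u_d=s_\nu$ and the times of $q(\gamma)$. Both parametrizations come from $(s_0,w)$ by triangular changes of variables with unit Jacobian. By the claim, both sides equal
$$
\sum_{\text{paths}}\Big(\prod\mu_a\Big)\int ds_0\,dw\,du_{-d}\ \mathbb E\big[\mathbf 1\{\xi\text{ has no shortcut}\}\,\varphi(\xi,\gamma,u)\big],
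$$
where the product and the waits $w>0$ run over the line arcs of the path. $\square$

Let $R_r\omega=\{(a,s)\in\omega:s\ge L_{i_a}(\omega,r)\}$ be the reachable part of the timetable. Only this part matters from step $n$ of (A) onwards, so $X^n=(r^n,R_{r^n}\omega^n)$ is a Markov chain. One step of the chain does the following:

1. In Case I, it draws the destination $d$ with probability $g_d/g$.
2. It removes the places of the earliest itinerary to $d$.
3. It increases the starting time of that itinerary's origin $o$ by an independent exponential variable, of rate $g$ in Case I and $g_o$ in Case II.
4. It discards the places that are no longer reachable.

Let $K$ be the transition kernel. Define a measure $M$ on states by
$$
M(F)=\int_{\mathbb R^O}dr\;\mathbb E\Big[\exp\Big(\sum_kg_k\big(L_{d_k}(\omega,r)-r_{o_k}\big)\Big)F(r,R_r\omega)\Big].
$$

**Lemma 3.3.** *$M(KF)=M(F)$ for every measurable $F\ge0$.*

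**Proof.** For any $r'$ and $u$,
$$
r'_o>B_o(\omega,u)\ \text{ for all } o\in O\iff u_d<L_d(\omega,r')\ \text{ for all } d\in D, \tag{3}
$$
since both sides say that no journey starting from $r'$ meets a deadline. In that situation no place of a latest itinerary $\gamma^*$ is reachable from $r'$, and hence
$$
R_{r'}(\omega\setminus q(\gamma^*))=R_{r'}\omega. \tag{4}
$$

*Case I.* Let $r'$ denote the next starting time. Then
$$
M(KF)=\int dr'\,e^{-gr'}\sum_d\int_{-\infty}^{r'}dr\;\mathbb E\Big[g_d\,e^{\sum_kg_kL_k(\omega,r)}F\big(r',R_{r'}(\omega\setminus p(\gamma_d))\big)\Big].
$$
For $k\neq d$ write $e^{g_kL_k}=\int_{-\infty}^{L_k}g_ke^{g_ku_k}du_k$. Apply Lemma 3.2(a) and sum over $d$. This gives
$$
M(KF)=\int dr'\,e^{-gr'}\int du\,\prod_kg_ke^{g_ku_k}\;\mathbb E\Big[\mathbf 1\{B_o(\omega,u)<r'\}\,F\big(r',R_{r'}(\omega\setminus q(\gamma^*))\big)\Big].
$$
By (3) and (4), the integral over $u$ equals $\mathbb E[e^{\sum_kg_kL_k(\omega,r')}F(r',R_{r'}\omega)]$, as required.

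*Case II.* Write $u=L_d(\omega,r)$, and let $r'$ agree with $r$ except in coordinate $o$. Then
$$
M(KF)=\sum_og_o\int dr\;\mathbb E\Big[\mathbf 1\{\gamma\text{ starts at }o\}\int_{r_o}^\infty e^{\sum_kg_k(u-r'_k)}F\big(r',R_{r'}(\omega\setminus p(\gamma))\big)\,dr'_o\Big].
$$
After Lemma 3.2(b) is applied, every $r'_k$ ranges over $(B_k(\omega,u),\infty)$. By (3) and (4),
$$
M(KF)=\int dr'\;\mathbb E\Big[F(r',R_{r'}\omega)\int_{-\infty}^{L_d(\omega,r')}g\,e^{gu-\sum_kg_kr'_k}\,du\Big]=M(F).\qquad\square
$$

**Proof of Theorem 3.2.** Assume (S). We construct a stationary version of the chain and then compare it with the network that starts empty.

*Step 1: removing the time origin.* Fix an origin, labelled $1$. Let $[X]$ be the state $X$ shifted in time so that $r_1=0$. Since $K$ commutes with time shifts, $[X^n]$ is a Markov chain. In the coordinates $([X],r_1)$, the measure $M$ is the product of a measure $M_0$ and Lebesgue measure, where $M_0$ is given by the formula for $M$ with $r_1$ fixed at $0$. Applying Lemma 3.3 to $F_0([X])\mathbf 1\{0\le r_1\le1\}$ shows that $M_0$ is invariant for $[X^n]$.

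*Step 2: the trip under $M_0$.* In Case I, Lemma 3.1 shows that $M_0$ weights independent exponential waits by $\exp(\sum_kg_kc_k(W))$. Its mass is finite by (1), and after normalization $W$ has law $\pi$. The trip therefore has the law of $T$.

In Case II, trips are invariant under shifts. The $M_0$-integral of $\psi(\text{trip})$ thus equals the $M$-integral of $\psi(\text{trip})\mathbf 1\{0\le L_d\le1\}$. Apply Lemma 3.2(b) and integrate over $r_{-o}$. The result is
$$
\frac1{\prod_kg_k}\sum_og_o\int_0^1du\;\mathbb E\Big[e^{\sum_kg_k(u-B_k(\omega,u))}\,\psi(\text{trip of }\gamma_o^*)\Big].
$$
By the reversal of Lemma 3.1, we have $u-B_k=c_k(W)$ for independent exponential variables $W_a$ of rates $\mu_a$, and $\gamma^*_o$ follows the shortest path with waits $W_a$. Again the mass is finite and the normalized law of the trip is that of $T$.

Call the chain started from the normalized $M_0$ the *stationary chain*. For the empty network, the differences $r^1_o-r^1_1$ ($o\ne1$) have an everywhere positive joint density and are independent of the shifted timetable, which is Poisson. The weight defining $M_0$ is also positive. The two initial laws thus have the same null sets, and so do the laws of the two processes.

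*Step 3: regeneration.* Consider the network that starts empty. Let $\sigma_n$ be the last arrival time among passengers $1,\dots,n$. Call $n$ a *renewal* if no other passenger has appeared by time $\sigma_n$.

A journey that arrives by time $s$ involves only events up to time $s$. By induction on $n$, these events determine whether $\sigma_n\le s$ and, if so, the first $n$ trips. Thus $\sigma_n$ is a stopping time. After a renewal, all remaining passengers appear later than $\sigma_n$, and no place later than $\sigma_n$ has been removed. By the strong Markov property of the Poisson processes, renewals cut $(T^n)$ into independent and identically distributed cycles.

Since labels are nondecreasing, $n$ is a renewal on the event
$$
E_n=\Big\{\min_{o\in O}r_o^{n+1}>\max_{d\in D}L_d^n\Big\}.
$$
The event $E_1$ has positive probability, because the second passenger may appear arbitrarily late. Hence cycles of length one have positive probability.

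In the stationary chain, the events $E_n$ form a stationary sequence and have positive probability. By the ergodic theorem, with positive probability they have a positive limiting frequency. By Step 2, the same is true for the network that starts empty. The cycle length must then have a finite mean, since otherwise renewals would almost surely have frequency zero.

A regenerative sequence whose cycle length is aperiodic and has finite mean converges in total variation, and its empirical averages converge almost surely to the expectations under the limit law (Asmussen, 2003, Chapter VI). The almost sure convergence transfers to the stationary chain. Taking expectations there for bounded $\psi$ identifies the limit law as that of $T$. This proves (a).

*Step 4: insufficient capacity.* Suppose (S) fails. With a common origin or destination, feasibility is a single-commodity flow problem. Apply the max-flow min-cut theorem to the capacities $(1-\varepsilon)\mu_a$ and let $\varepsilon\to0$. This gives a node set, left by no walk arc, such that the demand from the set to its complement is positive and at least the total capacity of the arcs leaving it.

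Let $U(s',s]$ count the appearances of that demand in $(s',s]$, and let $V(s',s]$ count the places on those arcs. The number of passengers present at time $s$ is at least
$$
\sup_{0\le s'\le s}\big(U(s',s]-V(s',s]\big).
$$
This is the length of an $M/M/1$ queue with load at least one, which tends to infinity in probability. $\square$

### 3.3. Flows, travel times and effective frequencies

Assume (S) from now on, and let $W$ have law $\pi$. By Theorem 3.2, the equilibrium flows and mean travel times are
$$
v=\mathbb E\,y(W),\qquad \tau_k=\mathbb E\,c_k(W).
$$
The total waiting time incurred per unit time on a line arc, that is, its mean queue, is $Q_a=\mathbb E[W_ay_a(W)]$. Put $f_a=\mu_a-v_a$ and $\Phi=\log\int_{\mathbb R^m_+} e^{\Lambda(w)}dw$.

**Theorem 3.3.** *Under* (S) *the following hold, where $a$ ranges over the line arcs.*

(a) *$\Phi$ is convex in the demands and concave in the travel times of the line arcs, and*
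$$
\frac{\partial\Phi}{\partial g_k}=\tau_k,\qquad\frac{\partial\Phi}{\partial t_a}=v_a,\qquad\frac{\partial\tau_k}{\partial g_l}=\operatorname{Cov}\big(c_k(W),c_l(W)\big).
$$

(b) *$f_a>0$ for every $a$. For all $w\ge0$ one has $\log\mathbb P(W\ge w)\le-f\cdot w$, with equality to first order as $w\to0$.*

(c) *$Q_a=\mu_a\mathbb EW_a-1\le v_a/f_a$.*

(d) *$\mathbb E\Lambda(W)=t\cdot v-m$, and $z^*\le t\cdot v\le z^*+m$.*

**Proof.** (a) A bound of the form (1) holds locally uniformly in the parameters, so we may differentiate under the integral. We have $\partial\Lambda/\partial g_k=c_k$ and, for almost every $w$, $\partial\Lambda/\partial t_a=y_a$. This gives the three formulas. The Hessian in the demands is a covariance matrix, which gives convexity. The function $\Lambda$ is jointly concave in $(t,w)$, and marginals of log-concave functions are log-concave (Prékopa, 1973), which gives concavity.

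(b) A translation of the integration variable gives
$$
\log\mathbb P(W\ge w)=\Phi(t+w)-\Phi(t)-\mu\cdot w .
$$
This function is concave, vanishes at $0$, and has gradient $-f$ there. In particular $f_a$ is the density of $W_a$ at zero. That density is continuous and positive because $\Lambda$ is Lipschitz.

(c) Integrating $\partial(w_ae^{\Lambda})/\partial w_a$ over $\mathbb R^m_+$ gives $\mathbb E[W_a(\mu_a-y_a(W))]=1$. By (b), $\mathbb EW_a\le1/f_a$.

(d) Sum the last identity over the line arcs, and use $\Lambda(w)=(t+w)\cdot y(w)-\mu\cdot w$. The inequalities follow because $\Lambda\le z^*$ and $v$ respects the capacities. $\square$

Part (b) locates the effective frequency model within the exact one: independent exponential waits with rates $\mu_a-v_a$ give the tangent at zero of the true log-survival function. By (c), the ratio $v_a/f_a$, which is central to the characterization of Cepeda et al. (2006), bounds the true queue regardless of what happens upstream.

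**Corollary 3.1.** *Suppose the travel time of each line arc is a continuous, positive, nondecreasing function $t_a(v_a)$ of its long-run flow. Under* (S) *there is exactly one flow $v$ that is the steady-state flow for the times $t(v)$.*

**Proof.** On the line arcs the condition reads $v=\nabla_t\Phi(t(v))$. Brouwer's theorem gives a solution in $[0,g]^m$. If $v$ and $v'$ are two solutions, concavity gives $(v-v')\cdot(t(v)-t(v'))\le0$. Each term of this sum is nonnegative, so $t(v)=t(v')$ and hence $v=v'$. $\square$

### 3.4. Two special cases

The first case is that of a single origin–destination pair. Let $C$ be the travel time in the empty network. By Lemma 3.1 it is the shortest path distance with independent exponential waits. If $g$ is less than the capacity of a minimum cut, Theorem 3.2 gives
$$
\mathbb P(\text{equilibrium travel time}\in ds)=\frac{e^{gs}\,\mathbb P(C\in ds)}{\mathbb E\,e^{gC}} .
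$$
For a single arc this is the $M/M/1$ formula, and for a path it is the classical result on tandem queues. On every graph, Theorem 3.3(a) shows that the external cost $g\,d\tau/dg$ equals $g$ times the variance of the travel time.

If $g$ and $\mu$ are multiplied by $\rho$, the density becomes proportional to $e^{\rho\Lambda}$, and Theorem 3.3(d) gives $\mathbb E[z^*-\Lambda(W)]\le m/\rho$. As $\rho\to\infty$, the waits therefore concentrate on the dual optima, which are the fluid steady states of Cominetti et al. (2022).

The second case is the common-line problem.

**Proof of Theorem 2.1.** Suppose first that $c=1$. Join the stop to a node $j_a$ by a line arc of time $1$ for each line $a$. Join $j_a$ to a destination $d_k$ by a walk arc of time $1+\theta_a^k$ whenever $k$ accepts $a$. Procedure (A) is then the boarding rule of Section 2, and Theorem 3.2 gives the stated law. Theorem 3.3(b) gives $\mathbb P(\min_{a\in s}W_a\ge x)\le\exp(-x\sum_{a\in s}f_a)$, and integration gives the bound on the mean.

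For general $c$, geometric capacities can be generated by marking each passenger independently with probability $1/c$, and declaring a vehicle full once a marked passenger is allotted to it. The marked passengers form the previous system with demands $g_k/c$. The mark $I_n$ of passenger $n$ is independent of her own trip and of all earlier trips and marks. For bounded $\psi$, the strong law for martingales gives $\sum_{h\le n}\psi(T^h)(I_h-1/c)=o(n)$. Hence all passengers have the same long-run law as the marked ones, whose line flows are $v_a/c$. $\square$

## 4. A solution algorithm

Since $v=\mathbb E\,y(W)$, the equilibrium flow is an average of all-or-nothing assignments. It suffices to draw the waits from the log-concave law (2), and no fixed point iteration is needed.

Let $\Delta(w)=z^*-\Lambda(w)\ge0$. For an integer $\kappa\ge1$ define the polytope
$$
\mathscr P=\{(w,x)\in\mathbb R_+^m\times\mathbb R^\kappa:\ |x_i|\le1-\Delta(w)/\kappa\ \text{ for all } i\}.
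$$

> **Algorithm** (parameters $\varepsilon,\delta\in(0,1)$)
>
> Compute $z^*$. Set $\kappa=\lceil(4m/\varepsilon)^2\rceil$ and $n=\lceil2\varepsilon^{-2}\log(2|A|/\delta)\rceil$.
>
> For $h=1,\dots,n$, independently:
> - draw $(w^h,x^h)$ from a law within $\varepsilon/4$, in total variation, of the uniform law on $\mathscr P$;
> - compute the all-or-nothing flow $y(w^h)$.
>
> Return $\hat v=\frac1n\sum_hy(w^h)$.

For the sampling step we use the following result (Dyer et al., 1991; Kannan et al., 1997). Suppose a convex body is given by a membership oracle, together with an inner and an outer ball. Then a point whose law is within $\eta$ of uniform can be generated with a number of oracle calls and arithmetic operations polynomial in the dimension, in $1/\eta$, and in the logarithm of the ratio of the radii.

**Theorem 4.1.** *Assume* (S)*, constant travel times and rational data. With probability at least $1-\delta$, one has $|\hat v_a-v_a|\le\varepsilon g$ on every arc. The number of arithmetic operations is polynomial in the encoding length of the data, $1/\varepsilon$ and $\log(1/\delta)$.*

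**Proof.** The polytope $\mathscr P$ is bounded by (1), and it has an interior because $\min\Delta=0$. Each of its defining inequalities has polynomial encoding length, and separation reduces to shortest path computations. The ellipsoid method (Grötschel et al., 1988) therefore provides inner and outer balls of polynomial encoding length. This gives the bound on the work.

Under the uniform law on $\mathscr P$, the density of $w$ is proportional to $(1-\Delta/\kappa)_+^\kappa$. Write this as $\chi e^{-\Delta}$, so that $0\le\chi\le1$. When $\Delta\le\sqrt\kappa$,
$$
\chi\ge(1-\Delta^2/\kappa^2)^\kappa\ge1-\Delta^2/\kappa\ge1-\Delta/\sqrt\kappa ,
$$
and the final bound is trivial otherwise. Theorem 3.3(d) gives $\mathbb E_\pi\Delta\le m$. The distance from this marginal law to $\pi$ is thus at most $\mathbb E_\pi(1-\chi)\le m/\sqrt\kappa\le\varepsilon/4$.

Since $0\le y_a\le g$, the bias of $\hat v_a$ is at most $\varepsilon g/2$. By Hoeffding's inequality, the probability that $\hat v_a$ deviates from its mean by more than $\varepsilon g/2$ is at most $\delta/|A|$. A union bound completes the proof. $\square$

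The spare capacity enters this bound only through the encoding length, although the queues grow without limit near saturation.

### 4.1. A small example

Take three nodes A, B, C, with an express arc AC and two separately operated local arcs AB and BC. All three have rate $1$, and both routes have the same riding time. The demand from A to C is $g<2$.

In the empty network the total wait is $\min\{W_{AC},W_{AB}+W_{BC}\}$. Its density is $(1+2s)e^{-2s}$, of which $(1+s)e^{-2s}$ corresponds to the express route. Multiplying by $e^{gs}$ and normalizing gives
$$
v_{AC}=\frac{g(3-g)}{4-g},\qquad v_{AB}=v_{BC}=\frac g{4-g},\qquad\text{mean wait}=\frac{6-g}{(2-g)(4-g)}.
$$

| Demand $g$ | Express flow | Local flow | Mean wait |
|---|---|---|---|
| 0.5 | 0.357 | 0.143 | 1.05 |
| 1.0 | 0.667 | 0.333 | 1.67 |
| 1.5 | 0.900 | 0.600 | 3.60 |
| 1.9 | 0.995 | 0.905 | 19.52 |

The express share falls from $3/4$ to $1/2$ as the demand grows. Its spare capacity is $(2-g)^2/(4-g)$, so the reciprocal of its effective frequency grows like $(2-g)^{-2}$. The true mean wait grows only like $(2-g)^{-1}$.

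## 5. Conclusion

With Poisson places, fully informed passengers, and a common origin or destination, the equilibrium of a capacitated transit network has an explicit steady state on every graph. The dependence between queues created by transfers and route choice is contained in the single function $\Lambda$. The equilibrium is stable whenever any routing is, and its flows can be approximated in randomized polynomial time.

General demand matrices, vehicles that carry passengers through several stops, and uninformed strategies with transfers are not covered. The results also leave aside the question raised by Cepeda et al. (2006) about the convergence of successive averages in their own model. Formula (2) provides an exact benchmark against which effective frequency models can be tested.

## Appendix. Existence and uniqueness of the equilibrium

**Proof of Theorem 3.1.** Work on the event that the places and appearance times are generic. Under any choice of paths, the time at which a passenger reaches a node is the time of her last event plus an element of $\Gamma$. Hence two passengers never reach a node simultaneously, and the queues are well defined.

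*Every passenger is routed by* (A). This is clear in Case I. In Case II, suppose that a passenger at $o$ is never routed. Then $L^n_o$ is bounded. If $L^n_{i_a}\le b$ for all $n$, then every $\gamma^n$ that uses $a$ starts by time $b$. Only finitely many places of $a$ are then removed, so $L^n_{j_a}$ is bounded as well. Following a path from $o$ shows that $L^n_d$ is bounded. This is impossible, because only finitely many passengers appear in a bounded interval.

*Existence.* We show by induction that, if passengers $1,\dots,n$ choose the paths given by (A), they obtain the places given by (A) whatever the others choose.

Assume this for $n-1$. All the remaining passengers then use only places of $\omega^n$, and start no earlier than the times $r^n$. None of them can reach a node $j$ before $L_j^n$. Passenger $n$ is at the first node of $\gamma^n$ at the time of its label. Whenever she reaches a node of $\gamma^n$ at the time of its label, she is ahead of all other remaining passengers. If the next arc is a line arc, she therefore obtains its first available place in $\omega^n$. In either case she reaches the next node at the time of its label. This completes the induction.

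The lower bound $L^n_j$ holds for every path that passenger $n$ might choose. Hence (A) produces an equilibrium.

*Uniqueness.* Consider an equilibrium in which passengers $1,\dots,n-1$ follow (A). By the preceding argument, passenger $n$ can reach every node $j$ of $\gamma^n$ at time $L^n_j$ by switching to that path, and she can never reach it earlier. In equilibrium she therefore reaches at time $L_j^n$ every node $j$ that her own path shares with $\gamma^n$.

Her destination is such a node. A node can be reached at the time of its label only through its unique tight arc, or by starting there. Tracing back from the destination shows that her path is that of $\gamma^n$. Induction on $n$ completes the proof. $\square$
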